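# A short proof of the bounded perturbation resilience of the viscosity algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Zhao and He proved that, under the usual control conditions, the viscosity algorithm for a nonexpansive mapping of a Hilbert space with a fixed point remains strongly convergent under summable perturbations dominated by the viscosity parameters. We give a short proof of their theorem which does not need the domination hypothesis. It consists of one separation argument and one Lyapunov estimate, and uses no asymptotic regularity, weak compactness, demiclosedness or Browder path. The only results quoted are the projection theorem and Banach's contraction principle.

**Keywords:** viscosity algorithm; bounded perturbation resilience; nonexpansive mapping; coboundary; Lyapunov function

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and $f:H\to H$ is a contraction with constant $\rho\in[0,1)$. That is,

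$$\|Tx-Ty\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\rho\|x-y\|,\qquad\forall x,y\in H.$$

The set $Fix(T)=\{x\in H:Tx=x\}$ is assumed to be nonempty.

Halpern [1] approximated fixed points by the iteration $x^{k+1}=\alpha_ku+(1-\alpha_k)Tx^k$, where $u$ is a given anchor. It converges strongly if the parameters $\alpha_k\in[0,1]$ satisfy

(C1) $\alpha_k\to0$;

(C2) $\sum_k\alpha_k=\infty$;

(C3) $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$ or $\alpha_k/\alpha_{k+1}\to1$.

The first case of (C3) is due to Wittmann [2] and the second to Xu [3]. The viscosity algorithm of Moudafi [4] (see also [5]) replaces $u$ by $f(x^k)$. Yang and He [6] studied the variant $x^{k+1}=T_kx^k$, where

$$T_kx=T\big(\alpha_kf(x)+(1-\alpha_k)x\big).\tag{1}$$

With a view to superiorization [7], Dong, Zhao and He showed that this variant tolerates perturbations.

**Theorem 1.1** ([8], Theorem 3.1) *Let $\alpha_k\ge0$ satisfy* (C1)-(C3), *let $0\le\beta_k\le\alpha_k$ with $\sum_k\beta_k<\infty$, and let $\{v^k\}\subset H$ be bounded. Then every sequence satisfying*

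$$y^{k+1}=T_k\big(y^k+\beta_kv^k\big)\tag{2}$$

*converges strongly to the unique $y^*\in Fix(T)$ such that*

$$\langle y^*-f(y^*),y-y^*\rangle\ge0,\qquad\forall y\in Fix(T).\tag{3}$$

After boundedness, the proof in [8] has three stages. A first recursive inequality gives asymptotic regularity, $\|y^k-Ty^k\|\to0$. Weak compactness and the demiclosedness principle then give $\limsup_k\langle f(y^*)-y^*,y^k-y^*\rangle\le0$. A second recursive inequality gives convergence.

Comparison arguments offer another route. Summable perturbations of convergent nonexpansive iterations are harmless (see Censor and Levy [9], Lemma 6), and Suzuki [10] reduced viscosity iterations to Halpern iterations. However, this leaves the theorems of Wittmann and Xu to be proved, and the proofs known to us have the same three stages. For the middle stage, Wittmann [2] and the textbook proof [11], recently formalized in [12], use weak compactness. Xu [3] uses instead the convergence of Browder's path $z_t=tu+(1-t)Tz_t$, and the analyses in [13, 14] also rest on this path. Kohlenbach [15] and Ferreira *et al.* [16] remove weak compactness from Wittmann's argument, but retain asymptotic regularity.

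The purpose of this article is to replace the first two stages by a short lemma about $T$ alone. The lemma supplies a function $g$ for which $\frac12\|y^k-y^*\|^2+\alpha_kg(y^k)$ is an approximate Lyapunov function. A single recursive inequality then handles the contraction, the perturbations and both cases of (C3).

We use two textbook facts, both of which can be found in [11].

**Lemma 1.1** (Projection theorem) *Let $D\subset H$ be nonempty, closed and convex. For each $u\in H$ there is exactly one point $P_Du\in D$ such that $\langle u-P_Du,x-P_Du\rangle\le0$ for all $x\in D$, and $P_D$ is nonexpansive. In particular, if $u\notin D$, then $z=u-P_Du$ satisfies $\langle x,z\rangle<\langle u,z\rangle$ for all $x\in D$.*

**Lemma 1.2** (Banach's principle) *Every contraction of $H$ has exactly one fixed point.*

## 2 The coboundary inequality

Our model is the proof of the mean ergodic theorem associated with F. Riesz [17]. For linear $T$, a vector orthogonal to $Fix(T)$ is a limit of coboundaries $w-Tw$, whose ergodic sums telescope. We need a one-sided version of this fact for nonlinear $T$. Similar bounds by coboundaries, obtained through convex duality, are familiar in ergodic optimization [18, 19].

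Since $\|Tx-Tz\|\le\|x-z\|$, expanding $\|x-Tz\|^2=\|(x-z)+(z-Tz)\|^2$ gives

$$2\langle z-Tz,x-z\rangle+\|z-Tz\|^2\le\|x-Tz\|^2-\|Tx-Tz\|^2,\qquad\forall x,z\in H.\tag{4}$$

This is the inequality behind the standard proof of Baillon's ergodic theorem [20].

**Lemma 2.1** *Suppose that $T0=0$ and that $u\in H$ satisfies $\langle u,x\rangle\le0$ for all $x\in Fix(T)$. For every bounded set $B\subset H$ and every $\varepsilon>0$, there is a function $g:H\to[0,\infty)$, Lipschitz on bounded sets, such that*

$$\langle u,x\rangle\le g(x)-g(Tx)+2\varepsilon,\qquad\forall x\in B.\tag{5}$$

*Proof* Let $K$ be the set of those $a\in H$ for which some $g\ge0$, Lipschitz on bounded sets, satisfies

$$\langle a,x\rangle\le g(x)-g(Tx)+\varepsilon,\qquad\forall x\in H.$$

Then $K$ is convex and contains $0$. As $B$ is bounded, it suffices to show that $u$ lies in the norm closure of $K$.

If it does not, Lemma 1.1 gives $z$ with $\langle a,z\rangle<\langle u,z\rangle$ for all $a\in K$. Since $0\in K$, we have $\langle u,z\rangle>0$, and we rescale $z$ so that $\langle u,z\rangle=\varepsilon$. By the hypothesis on $u$, the point $z$ is not fixed, so $d:=z-Tz\ne0$. Taking $x=0$ in (4) shows that $\langle d,z\rangle>0$.

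Put $\lambda=\varepsilon/\langle d,z\rangle$. Multiplying (4) by $\lambda/2$ shows that $\lambda d\in K$, with $g(x)=\frac\lambda2\|x-Tz\|^2$. But $\langle\lambda d,z\rangle=\varepsilon=\langle u,z\rangle$, contrary to the choice of $z$. □

## 3 The bounded perturbation resilience

We now prove Theorem 1.1. The argument uses (2) only through the summability of the errors, so we state the result in that form.

**Theorem 3.1** *Let $T:H\to H$ be nonexpansive with $Fix(T)\ne\emptyset$, let $f:H\to H$ be a contraction, let $\alpha_k\ge0$ satisfy* (C1)-(C3), *and define $T_k$ by* (1). *Then* (3) *has a unique solution $y^*\in Fix(T)$. Every sequence $\{y^k\}\subset H$ whose errors*

$$\delta_k:=\|y^{k+1}-T_ky^k\|$$

*are summable converges strongly to $y^*$. In particular, this holds for* (2) *whenever $\beta_k\ge0$, $\sum_k\beta_k<\infty$ and $\{v^k\}$ is bounded.*

*Proof* By (C1), after discarding finitely many terms we may assume that $\alpha_k\le\frac12$ for all $k$. Each $T_k$ is then nonexpansive, so (2) implies $\delta_k\le\beta_k\|v^k\|$. Hence the last assertion follows from the preceding one.

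A point $x$ is fixed if and only if the left side of (4) is nonpositive for every $z$ (for sufficiency, take $z=x$). This gives the well-known description of $Fix(T)$ as an intersection of closed half-spaces [11], so $Fix(T)$ is closed and convex. By Lemma 1.1, the solutions of (3) are the fixed points of the contraction $P_{Fix(T)}\circ f$. By Lemma 1.2, there is exactly one.

Translating the origin preserves the form of (1), so we may assume that $y^*=0$. Put $u=f(0)$ and $\sigma=1-\rho$. Then $T0=0$, and (3) says that $\langle u,x\rangle\le0$ on $Fix(T)$.

For every $x\in H$,

$$\|T_kx\|\le(1-\sigma\alpha_k)\|x\|+\alpha_k\|u\|\le\max\{\|x\|,\|u\|/\sigma\}.$$

By induction, $\|y^k\|\le\max\{\|y^0\|,\|u\|/\sigma\}+\sum_{j<k}\delta_j$. Thus $\{y^k\}$ is bounded, and so are $\{f(y^k)\}$, $\{Ty^k\}$ and $\{T_ky^k\}$.

Fix $\varepsilon>0$, take $g$ from Lemma 2.1 with $B=\{y^k:k\ge0\}$, and set

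$$E_k=\tfrac12\|y^k\|^2+\alpha_kg(y^k).$$

The constants in $O(\cdot)$ below may depend on $g$, but not on $k$. From $\|Tx\|\le\|x\|$ and $\langle f(x)-x,x\rangle\le\langle u,x\rangle-\sigma\|x\|^2$, we obtain

$$\begin{aligned}\tfrac12\|y^{k+1}\|^2&\le\tfrac12\big\|y^k+\alpha_k\big(f(y^k)-y^k\big)\big\|^2+O(\delta_k)\\&\le\big(\tfrac12-\sigma\alpha_k\big)\|y^k\|^2+\alpha_k\langle u,y^k\rangle+O\big(\alpha_k^2+\delta_k\big).\end{aligned}\tag{6}$$

Also $\|y^{k+1}-Ty^k\|\le\delta_k+\alpha_k\|f(y^k)-y^k\|$. Since $g$ is Lipschitz, hence bounded, on bounded sets, it follows that

$$\alpha_{k+1}g(y^{k+1})\le\alpha_kg(Ty^k)+O\big(\alpha_k^2+\delta_k+|\alpha_{k+1}-\alpha_k|\big).\tag{7}$$

Add (6) and (7), and use (5) in the form $\langle u,y^k\rangle+g(Ty^k)\le g(y^k)+2\varepsilon$. Absorbing $2\sigma\alpha_k^2g(y^k)$ into the remainder, we get

$$E_{k+1}\le(1-2\sigma\alpha_k)E_k+2\varepsilon\alpha_k+O\big(\alpha_k^2+\delta_k+|\alpha_{k+1}-\alpha_k|\big).\tag{8}$$

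By (C1), $\alpha_k^2=o(\alpha_k)$. By (C3), $|\alpha_{k+1}-\alpha_k|$ is either summable or $o(\alpha_k)$. So for large $k$ the remainder in (8) is at most $2\varepsilon\alpha_k+r_k$, where $r_k\ge0$ and $\sum_kr_k<\infty$. For such $k$,

$$E_{k+1}-\frac{2\varepsilon}\sigma\le(1-2\sigma\alpha_k)\Big(E_k-\frac{2\varepsilon}\sigma\Big)+r_k.$$

The factors $1-2\sigma\alpha_k$ lie in $[0,1]$. Iterating in the usual way (cf. [3]) gives, for all large $m$ and all $n>m$,

$$\tfrac12\|y^n\|^2\le E_n\le\frac{2\varepsilon}\sigma+E_m\prod_{k=m}^{n-1}(1-2\sigma\alpha_k)+\sum_{k=m}^\infty r_k.$$

By (C2), the product tends to $0$ as $n\to\infty$. Letting $n\to\infty$ and then $m\to\infty$ yields $\limsup_n\|y^n\|^2\le4\varepsilon/\sigma$. Since $\varepsilon$ was arbitrary, $y^n\to0=y^*$. □

**Remark 3.1** (1) Correcting a Lyapunov function by a term proportional to the step size is the perturbed Lyapunov function method of stochastic approximation [21]. Here the correction comes from Lemma 2.1, and (C3) serves only to control the change of its coefficient in (7).

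(2) The proof also establishes the theorems of Wittmann and Xu for self-mappings of $H$. Indeed, if $\{x^k\}$ is a Halpern sequence, then $y^k=Tx^k$ satisfies $y^{k+1}=T_ky^k$ with $f$ constantly equal to the anchor. Hence $\{y^k\}$ converges, and $x^{k+1}-y^k\to0$ by (C1).

(3) The hypothesis $\beta_k\le\alpha_k$ can also be removed by combining [6] with a comparison argument as in [9]. What we claim as new is the proof, not this extension.

## 4 The superiorized and inertial algorithms

The superiorized viscosity algorithm ([8], Algorithm 4.1) takes $N_k$ steps along normalized negative subgradients $v^{k,n}$ of an objective function before each application of $T_k$. Its step lengths $\beta_{k,n}$ are summable but need not be dominated by $\alpha_k$. Theorem 3.1 applies to it directly.

**Corollary 4.1** *Let $T$, $f$ and $\{\alpha_k\}$ be as in Theorem* 3.1, *and suppose that*

$$y^{k+1}=T_k\Big(y^k+\sum_{n=0}^{N_k-1}\beta_{k,n}v^{k,n}\Big),$$

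*where $\|v^{k,n}\|\le1$, $\beta_{k,n}\ge0$ and $\sum_k\sum_{n<N_k}\beta_{k,n}<\infty$. Then $\{y^k\}$ converges strongly to the solution of* (3).

*Proof* For large $k$ the mapping $T_k$ is nonexpansive, so $\delta_k\le\sum_{n<N_k}\beta_{k,n}$. Now apply Theorem 3.1. □

The inertial viscosity algorithm ([8], Theorem 3.2) is the case $N_k=1$ and $v^{k,0}=(y^k-y^{k-1})/\max\{1,\|y^k-y^{k-1}\|\}$.
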